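\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm, amsmath, amssymb, amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem*{approach}{Approach}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Safe}{\mathrm{Safe}}
\newcommand{\Unsafe}{\mathrm{Unsafe}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Exact verification of deep sigmoid networks: non-uniform bounds
with exponent polynomial in the network size}
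\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds the complexity of exact reachability for sigmoid and
tanh networks of any depth. Ivanov et al.\ expressed reachability in
real arithmetic for one hidden layer, under arithmetic conditions on
the parameters. For deeper networks they obtained decidability from
Schanuel's conjecture, with no bound on resources. We show that real
arithmetic suffices at every depth once the bit length $\tau$ of the
parameters is bounded. Consider an architecture and a quantifier-free
specification with $n$ parameters, inputs, outputs and neurons in
total, and $t$ polynomial constraints of degree at most $D$. There are
two quantifier-free real-arithmetic formulas of length
$(ntD\tau)^{O(n^5)}$, one for safety and one for its failure, that are
sound for all real parameters and settle all $\tau$-bit rational ones.
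Consequently, rational instances of length $S$ with $N$ hidden neurons,
interval constraints on any number of inputs, and a Boolean combination
of linear output constraints have Boolean circuits of size
$S^{O(N^{10})}$. The proof also gives Wilkie's polylogarithmic bound
for rational points on existentially defined Pfaffian sets, with an
exponent polynomial in the number of variables and the order of the
Pfaffian chain. These upper bounds use no conjecture, but the formulas
and circuits are non-uniform: we do not bound the time needed to find
them.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Deep neural networks (DNNs) serve as controllers in systems where a
wrong output can cause harm. The basic verification question about such
a network is reachability: does every permitted input produce an
acceptable output? For piecewise-linear activations and linear
constraints, deciding whether a counterexample exists is
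NP-complete~\cite{katz17,salzer21}. For the sigmoid, one can decide a
version in which the constraints are relaxed by a
tolerance~\cite{gao14,ivanov19}, but the exact question is much less
understood.

Ivanov, Weimer, Alur, Pappas and Lee~\cite{ivanov19} proved that the
exact question is decidable for one hidden layer and interval input
constraints, provided that the weights and certain exponentials of the
biases and interval endpoints are rational. Their change of variables
turns the property into a formula of real arithmetic. With more layers,
exponentials remain in the formula, and they derived decidability from
Schanuel's conjecture through the theorem of Macintyre and
Wilkie~\cite{macintyre96}. Isac et al.~\cite{isac23} later showed that,
for a set of activations that includes the sigmoid and tanh,
verification is equivalent to deciding the theory of the real
exponential field. Wurm~\cite{wurm23} proved that, for several smooth
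activations, it is hard for the existential theory of the reals. More
recently, a proof of Schanuel's conjecture has been
announced~\cite{openai26}, as reported in~\cite{pasten26}. It would
make reachability decidable at every depth. We have not examined that
proof and do not use it.

Even so, decidability says little about cost. The statement of
Schanuel's conjecture explains why a quantity can be exactly zero, but
it does not limit how small a nonzero quantity can be. The decision
procedure derived from it therefore has no stated time bound. The
obvious non-uniform alternative is a table of all answers, whose size
is exponential in the bit length of the weights.

We show that this table can be compressed into short formulas of real
arithmetic. Their length is polynomial in the bit length, and
\emph{the exponent is polynomial in the size of the network}. The
closest earlier work is the proof of Wilkie's conjecture by Binyamini,
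Novikov and Zak~\cite{bnz24}, who cover the rational points of a
Pfaffian set by polylogarithmically many pieces of algebraic sets.
Their exponent depends on the number of variables in an unspecified
way. For one fixed architecture, a polynomial bound with an unspecified
exponent is within reach of their methods, and we do not claim that
case as our contribution. Such a bound, however, says nothing at any
specified rate of growth of the network. To control the exponent, we
replace smooth parametrization and cylindrical decomposition, on which
their proof rests, by an argument about osculating spaces.

The contributions are as follows: 1) for sigmoid and tanh DNNs of any
depth, we give real-arithmetic formulas of length $(ntD\tau)^{O(n^5)}$,
in the notation of the abstract, that are sound for all real parameters
and complete for $\tau$-bit rational ones (Theorem~\ref{thm:formula});
2) for interval inputs and output constraints of bounded degree, we
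give circuits whose size has an exponent polynomial in the number of
hidden neurons alone (Theorem~\ref{thm:circuit}), together with a
conditional lower bound (Proposition~\ref{prop:lower}); 3) for rational
points on existentially defined Pfaffian sets, we obtain Wilkie's bound
with a polynomial exponent (Corollary~\ref{cor:wilkie}). The first two
results assert that small formulas and circuits exist. They do not give
a uniform algorithm with a bounded running time, and they do not by
themselves imply decidability.

Section~\ref{sec:problem} formulates the problems.
Section~\ref{sec:complexity} derives the results on DNNs from a
covering theorem, which is proved in Section~\ref{sec:cover}.
Section~\ref{sec:comparison} compares that theorem with earlier
point-counting results, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:problem}

This section fixes the network model and states two problems. All
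constants hidden by $O(\cdot)$ in our upper bounds are absolute,
$|\cdot|$ is the Euclidean norm, and $\log$ has base two.

\subsection{DNN Model}

Following~\cite{ivanov19}, a DNN is a map
$h = h_L \circ \dots \circ h_1 : \R^p \to \R^q$ with $L \ge 2$. The
last layer is $h_L(x) = W_Lx + b_L$. A hidden layer $h_i$ computes
$W_ix + b_i$ and applies to each entry either
$\sigma(z) = 1/(1+e^{-z})$ or $\tanh z$. We write $N$ for the
\emph{total} number of hidden neurons. Given an input constraint $\xi$
and an output property $\psi$, the reachability property is
\begin{equation}
\label{eq:reach}
\phi \equiv \forall y\, \forall u\
  \big[(\xi(y) \wedge h(y) = u) \Rightarrow \psi(u)\big].
\end{equation}

A quantifier-free $\cR$-formula is a Boolean combination of sign
conditions on polynomials with integer coefficients. Its length is
measured with coefficients in binary and exponents in unary, so it can
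be evaluated at a rational point in polynomial time.

\begin{definition}[Template]
A template consists of a DNN architecture and quantifier-free
$\cR$-formulas $\xi$ and $\psi$, which may contain symbolic constants
such as interval endpoints or thresholds. Its parameter vector
$a \in \R^m$ lists the weights, the biases and these constants. Its
size is $n = m + p + q + N$. We write $\phi(a)$ for
property~\eqref{eq:reach} at the parameter vector $a$.
\end{definition}

Quantifiers inside $\xi$ and $\psi$ can be eliminated
beforehand~\cite{bpr06}. This changes the number and the degrees of the
polynomials but leaves $n$ unchanged.

\subsection{Problem Statement}

For an integer $\tau \ge 1$, the $\tau$-bit rationals are
\[
\Q_\tau = \{\, i/j : i, j \in \Z,\ |i| \le 2^\tau,\ 1 \le j \le 2^\tau \,\}.
\]

\begin{problem}
\label{prob:formula}
Given a template and $\tau$, bound the length of quantifier-free
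$\cR$-formulas $\Safe$ and $\Unsafe$ that are
\begin{itemize}
\item \emph{sound}: $\Safe(a) \Rightarrow \phi(a)$ and
  $\Unsafe(a) \Rightarrow \neg\phi(a)$ for all $a \in \R^m$;
\item \emph{complete}: $\Safe(a) \vee \Unsafe(a)$ for all
  $a \in \Q_\tau^m$.
\end{itemize}
\end{problem}

Listing the points of $\Q_\tau^m$ gives length $2^{\Theta(m\tau)}$. No
tolerance is allowed: the formulas must also settle instances that are
safe or unsafe by an arbitrarily small margin. In the second problem,
the architecture and the specification are part of the input.

\begin{problem}
\label{prob:circuit}
An instance is a binary string that encodes a DNN with rational
parameters, a rational box
$I = [\alpha_1,\beta_1] \times \dots \times [\alpha_p,\beta_p]$ as the
input constraint, and a quantifier-free $\cR$-formula $\psi$. Bound the
size of Boolean circuits that decide~\eqref{eq:reach} on instances of
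length $S$.
\end{problem}

An instance has \emph{precision} $\tau$ if, when its numbers are
written over their least common denominator, the denominator and all
numerators are at most $2^\tau$ in absolute value. Every instance has
precision $2S$.

\begin{approach}
We find a small family of integer polynomials such that, at every point
of the boundary between safe and unsafe parameters, one of them is very
small. Where none of them is small, the answer is constant on connected
components. A $\tau$-bit point at which one of them is small must be a
zero of it, and we repeat the argument on that zero set.
\end{approach}

\section{On the Complexity of Sigmoid-Based DNN Reachability}
\label{sec:complexity}

The only property of the activations that we need for
Problem~\ref{prob:formula} is that they solve polynomial differential
equations: $\sigma' = \sigma(1-\sigma)$ and $\tanh' = 1 - \tanh^2$.
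Ivanov et al.~\cite{ivanov19} used these equations to build a hybrid
system. We use them, as Karpinski and Macintyre
did~\cite{karpinski97}, to place DNNs among the Pfaffian functions.

\begin{definition}[Pfaffian functions]
A Pfaffian chain of order $r$ and degree $\alpha$ is a sequence of
analytic functions $\chi_1, \dots, \chi_r : \R^n \to \R$ such that each
$\partial\chi_j/\partial x_i$ is a real polynomial of degree at most
$\alpha$ in $x, \chi_1, \dots, \chi_j$. Fix a chain with $r \le n$ and
$\alpha \le D$. An \emph{$(n,D)$-function} is a real polynomial of
degree at most $D$ in $x, \chi_1(x), \dots, \chi_r(x)$. The chain stays
the same when we add variables or increase $D$.
\end{definition}

\begin{theorem}[Covering theorem]
\label{thm:cover}
Let $n, D \ge 2$, $1 \le m \le n$ and $t, \tau \ge 1$. Let $\Phi$ be a
Boolean combination of sign conditions on $t$ $(n,D)$-functions, and
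let
\[
X = \{a \in \R^m : \exists x \in \R^{n-m}\ \Phi(a,x)\}.
\]
Then $\Q_\tau^m$ is covered by connected semialgebraic sets, each
contained in $X$ or disjoint from $X$, that are defined by
quantifier-free $\cR$-formulas of total length $(ntD\tau)^{O(n^5)}$.
\end{theorem}

The proof is given in Section~\ref{sec:cover}. This section applies the
theorem to the two problems.

\subsection{DNNs with any number of hidden layers}

\begin{theorem}
\label{thm:formula}
Consider a template of size $n$ and any depth in which $\xi$ and $\psi$
involve at most $t \ge 1$ polynomials, of degree at most $D \ge 2$. For
every $\tau \ge 1$ there are quantifier-free $\cR$-formulas $\Safe$ and
$\Unsafe$ of length
\[
(ntD\tau)^{O(n^5)}
\]
that are sound on $\R^m$ and complete on $\Q_\tau^m$.
\end{theorem}

\begin{proof}
Introduce a variable $z_i$ for the argument of the activation of each
hidden neuron. The variables $a, y, u, z$ number $n$. The neuron
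outputs $\sigma(z_i)$ or $\tanh z_i$ form a Pfaffian chain of order $N$
and degree $2$. Each $z_i$ and each entry of $u$ equals a bias plus a
sum of weights times inputs or neuron outputs. These are $N+q$
equations between $(n,2)$-functions. Let $\Phi$ be their conjunction
with $\xi \wedge \neg\psi$, so that $X = \{a : \neg\phi(a)\}$. Apply
Theorem~\ref{thm:cover} with at most $t+n$ functions. Let $\Unsafe$ be
the disjunction of the formulas for the sets contained in $X$, and let
$\Safe$ be the disjunction of the others.
\end{proof}

\begin{corollary}
\label{cor:compute}
If Schanuel's conjecture holds, then formulas as in
Theorem~\ref{thm:formula} can be computed from the template and $\tau$.
\end{corollary}

\begin{proof}
Enumerate pairs of formulas by total length and return the first sound
and complete pair. Completeness is a finite check. Soundness is a
first-order sentence about $(\R,<,+,\cdot,\exp)$, whose theory is
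decidable under the conjecture~\cite{macintyre96}.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:formula} also applies to ReLU, softplus
and GELU activations, because their graphs have existential definitions
of constant size over a Pfaffian chain. For the same reason, a
parameter may be given as $a_1 + a_2 \ln a_3$ with $a_3 > 0$, the
formulas then being written in $a_1, a_2, a_3$. This includes the
logarithmic biases and endpoints in the one-layer theorem
of~\cite{ivanov19}.
\end{remark}

\subsection{DNNs with many inputs and outputs}

The exponent in Theorem~\ref{thm:formula} depends on the number of
inputs and on the number of symbolic constants in $\psi$. For interval
input constraints and output constraints of bounded degree, both
dependences can be removed.

\begin{theorem}
\label{thm:circuit}
Let $N, \Delta, \tau \ge 1$, $S \ge 2$ and
$\nu = \binom{N+\Delta}{\Delta}$. There is a Boolean circuit of size
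\[
S^{O(\nu)} \cdot \big(\nu(\tau + \log S)\big)^{O(\nu^{10})}
\]
that decides all instances of Problem~\ref{prob:circuit} of length $S$
and precision $\tau$ in which the DNN has at most $N$ hidden neurons
and the polynomials in $\psi$ have degree at most $\Delta$.
\end{theorem}

\begin{proof}
We reduce an instance to $(S\nu)^{O(\nu)}$ questions with $O(\nu^2)$
parameters each. The reduction uses two classical constructions, the
tiling of a zonotope by parallelotopes~\cite{shephard74} and the
bottom-vertex triangulation of an arrangement~\cite{matousek02}.

\emph{Inputs.} Absorb constant inputs into $b_1$, so that
$\alpha_i < \beta_i$ for all $i$. Let $B$ index a set of columns of
$W_1$ that is a basis of its column space; then $|B| \le N$. For
$i \notin B$, let $k^{B,i}$ be the vector in the kernel of $W_1$ that
is supported on $B \cup \{i\}$ and has $i$th entry $1$. Let $I_B$ be
the following face of $I$. The coordinates in $B$ are free. For
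$i \notin B$, we set $y_i = \alpha_i$ if the first nonzero entry of
$k^{B,i}$ is positive, and $y_i = \beta_i$ otherwise.

We claim that $W_1I = \bigcup_B W_1I_B$. The right side is closed, so
it suffices to consider points $z \in W_1I$ that lie in no image of a
face having dimension less than the rank of $W_1$. Let $y$ be the
lexicographically least point of $I$ with $W_1y = z$. The columns $i$
with $\alpha_i < y_i < \beta_i$ are independent, since otherwise $y$
could move in two opposite directions. By the choice of $z$, they form
a basis $B$. If some other $y_i$ were not at the endpoint prescribed
above, a small step along $k^{B,i}$ or $-k^{B,i}$ would stay in $I$ and
decrease $y$. Hence $y \in I_B$. Thus $W_1I + b_1$ is a union of
$S^{O(N)}$ parallelotopes, each given by a corner and at most $N$ edge
vectors with entries of $O(\tau + \log S)$ bits.

\emph{Outputs.} Let $x$ be the output of the last hidden layer, padded
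with zeros to length $N$. Let $\bar x \in [-1,1]^\nu$ be the vector of
its monomials of degree at most $\Delta$. After substituting for $u$,
each polynomial of $\psi$ is an affine function of $\bar x$. Add the
$2\nu$ affine functions that define the cube $[-1,1]^\nu$. These
functions have $(S\nu)^{O(\nu)}$ sign vectors on $\R^\nu$, which can be
listed by adding one function at a time and solving linear programs.

The closure $F$ of a sign cell in the cube is a polytope. For every
chain of nonempty faces of $F$, take the lexicographically least vertex
of each face. Call the set of strictly positive convex combinations of
these vertices a \emph{piece}. Each of our affine functions has a
constant sign on a piece, because it is nonnegative on $F$ or
nonpositive on $F$. The pieces cover $F$, by induction on the dimension
of the face containing a given point in its relative interior: if that
face is not a vertex, the point lies strictly between its least vertex
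and a point of a proper face. Every chain is part of a maximal chain,
and a maximal chain arises by intersecting $F$ successively with at
most $\nu$ of the hyperplanes. So all pieces can be listed in time
$(S\nu)^{O(\nu)}$. By Cramer's rule, their vertices have
$\nu^{O(1)}(\tau + \log S)$ bits. Call a piece \emph{bad} if the signs
at its barycenter make $\psi$ false.

\emph{The remaining questions.} Property~\eqref{eq:reach} fails exactly
when, for some parallelotope and some bad piece, a point of the
parallelotope is sent by the rest of the network to an $x$ with
$\bar x$ in the piece. As in Theorem~\ref{thm:formula}, this is an
existential Pfaffian statement. Its free variables are the corner, the
edge vectors, the vertices, and the weights and biases of
$h_2, \dots, h_{L-1}$. It has $O(\nu^2)$ variables in all, and $O(\nu)$
functions of degree at most $\max\{\Delta,2\} \le \nu$. Up to the
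values of the free variables there are only $2^{O(\nu)}$ such
statements, determined by the layer widths, the activations, and the
numbers of edges and vertices.

For each statement, Theorem~\ref{thm:cover} gives a formula of length
$(\nu(\tau+\log S))^{O(\nu^{10})}$ that is correct at all rational
points of the bit length that occurs. A Turing machine that receives
these formulas as advice decides the instance within the stated bound.
Converting it into a circuit costs a polynomial overhead.
\end{proof}

For linear output constraints, $\nu = N+1$. Taking $\tau = 2S$ gives
circuits of size $S^{O(N^{10})}$ for arbitrary rational parameters.
This is quasi-polynomial when $N$ is polylogarithmic in $S$, and it is
$2^{o(S)}$ for all $N \le S^{1/11}$. If instead $N$ is fixed and
$\tau = S^{o(1)}$, the size is $S^{O(N)}$ for large $S$. In that range
the order of the exponent is optimal under the non-uniform exponential
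time hypothesis, by the following standard grouping argument.

\begin{proposition}
\label{prop:lower}
Suppose that for each fixed $N$ and all large $S$, the instances with
one hidden layer of $N$ neurons, linear output constraints and
precision $\lceil \log S \rceil$ have circuits of size $S^{c(N)}$,
where $c(N) = o(N)$. Then for every $\varepsilon > 0$ and all large
$v$, 3-SAT on $v$ variables has circuits of size $2^{\varepsilon v}$.
\end{proposition}

\begin{proof}
Let $j = \lceil v/N \rceil$. The image of $[-1,1]^N$ under the DNN
$u_i = 5\sigma(y_i) - 2$ contains $[0,1)^N$. Read a truth assignment
from the first $j$ binary digits of the numbers $u_i$. Each literal is
then a disjunction of $2^{j-1}$ interval constraints. Let $\neg\psi$
say that $u \in [0,1)^N$ and that the assignment satisfies the given
formula. The instance has precision $j+3$ and can be padded to a length
$S = 2^jv^{O(1)} \ge 2^{j+3}$. Building and deciding it takes a circuit
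of size $S^{c(N)+O(1)}$. Choose $N$ so large that
$(c(N)+O(1))/N < \varepsilon$.
\end{proof}

\section{Covering Rational Points Using Osculating Spaces}
\label{sec:cover}

This section proves Theorem~\ref{thm:cover}.
Section~\ref{sec:mean} gives a mean value inequality, and
Section~\ref{sec:osculating} uses it to approximate Pfaffian maps by
linear subspaces. Section~\ref{sec:integer} turns the subspaces into
integer polynomials, and Section~\ref{sec:recursion} carries out the
recursion. Apart from Sard's theorem and the area formula for curves,
we use two published results.

\begin{fact}[Khovanskii~\cite{khovanskii91}; see also~\cite{gabrielov04}]
\label{fact:khovanskii}
Consider $n$ equations on $\R^n$ that are polynomials of degree at most
$\beta$ in the variables and a Pfaffian chain of order $r$ and degree
$\alpha$. They have at most $2^{r(r-1)/2}\beta^n(n\alpha+n\beta)^r$
solutions with invertible Jacobian. For $(n,D)$-functions, this is at
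most $(2^nD)^{2n}$.
\end{fact}

\begin{fact}[{\cite[Chapter 16]{bpr06}}]
\label{fact:components}
Let a subset of $\R^m$ be defined by a quantifier-free formula in
$K \ge 2$ integer polynomials of degree at most $\delta \ge 2$ with
$b$-bit coefficients. Its connected components are defined by
quantifier-free $\cR$-formulas of total length
$b^{O(1)}K^{O(m)}\delta^{O(m^4)}$.
\end{fact}

\subsection{A mean value inequality}
\label{sec:mean}

An \emph{$(n,D)$-manifold} is the zero set $Y \subseteq \R^n$ of
$(n,D)$-functions $F_1, \dots, F_c$, where $0 \le c \le n$, whose
gradients are independent at every point of $Y$. It is a closed
analytic submanifold of dimension $n-c$, possibly empty. If $B$ is an
$(n,D)$-function, we identify $Y \cap \{B \ne 0\}$ with the
$(n+1,D+1)$-manifold obtained by adding the equation $zB = 1$. Put
\[
\kappa(n,D) = (2^{2n+2}D)^{4n+2}.
\]
By Fact~\ref{fact:khovanskii}, this bounds the number of nondegenerate
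solutions of a square system of degree at most $2D$ that has between
$n$ and $2n+1$ variables.

The next lemma bounds the oscillation of a function by following a
curve of critical points across its level sets. This idea is borrowed
from D'Acunto and Kurdyka~\cite{dacunto06}.

\begin{lemma}
\label{lem:mean}
Let $Y$ be an $(n,D)$-manifold.
\begin{enumerate}
\item[(a)] $Y$ has at most $\kappa(n,D)$ connected components.
\item[(b)] Let $U$ be a component, and let $\omega, g_1, \dots, g_T$ be
$(n,D)$-functions. Suppose that each $g_i(U)$ lies in an interval of
length $\rho$, and that $|d\omega| \le C\sum_i |dg_i|$ on all tangent
vectors of $U$, where $C \ge 0$. Then
\[
\sup_U \omega - \inf_U \omega \le CT\rho\,\kappa(n,D).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Sard's theorem, the map
$\Psi(x,\lambda) = x - \sum_i \lambda_i \nabla F_i(x)$ from the
$n$-dimensional manifold $Y \times \R^c$ to $\R^n$ has a regular value
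$o$. Each component of $Y$ is closed, so it contains a point nearest to
$o$. At that point $\Psi = o$ for some $\lambda$. Since $o$ is regular,
all solutions of the square system $F = 0$, $\Psi = o$ are
nondegenerate. The system has degree at most $2D$, which gives the
bound.

(b) Now choose a regular value $o$ of
\[
\Psi(x,\lambda,\lambda_0)
  = x - \sum_i \lambda_i \nabla F_i(x) - \lambda_0 \nabla\omega(x)
\]
on the $(n+1)$-dimensional manifold $U \times \R^{c+1}$. Then
$\Gamma = \Psi^{-1}(o)$ is a smooth curve, possibly disconnected.
Almost every value in the interval $\omega(U)$ is a regular value of
$\omega|_U$. The level set of such a value has a point nearest to $o$,
and by Lagrange's rule this point lifts to $\Gamma$. Therefore
\[
\sup_U \omega - \inf_U \omega
 \le \int_\Gamma |d\omega|
 \le C\sum_i \int_\Gamma |dg_i|
 = C\sum_i \int_{g_i(U)} \#\big(\Gamma \cap \{g_i = \theta\}\big)\, d\theta .
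\]
Almost every $\theta$ is a regular value of $g_i|_\Gamma$. For such
$\theta$, the points being counted are nondegenerate solutions of the
square system $F = 0$, $\Psi = o$, $g_i = \theta$. There are at most
$\kappa(n,D)$ of them.
\end{proof}

\subsection{Approximation by osculating spaces}
\label{sec:osculating}

The following lemma takes the place of smooth parametrization. The
osculating space of order $j$ can move, to first order, only inside the
osculating space of order $j+1$. For curves, this is the familiar shape
of the Frenet equations, which Novikov and Yakovenko~\cite{novikov96}
used to bound oscillation. On a region where all these spaces move
little, we gain a constant factor for each order.

\begin{lemma}
\label{lem:flat}
Let $Y$ be an $(n,D)$-manifold of dimension $\ell$, let
$f = (f_1, \dots, f_M)$ be a vector of $(n,D)$-functions, and let
$s \ge 1$ be an integer. There is a family of at most
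$(2^nDMs)^{O(n^2)}$ linear subspaces of $\R^M$, each of dimension at
most $(s+1)^\ell$, such that for every $x \in Y$ some member $E$
satisfies
\begin{equation}
\label{eq:flat}
\dist(f(x), E) \le 2^{-s}|f(x)|.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mean}(a), it suffices to treat one component $Y_0$.

\emph{Osculating spaces.} Let $J$ be the Jacobian matrix of the
equations of $Y$. On $Y$, the matrix
\[
\det(JJ^\top)\,\mathrm{Id} - J^\top \adj(JJ^\top)\, J
\]
is a positive multiple of the orthogonal projection onto the tangent
space. (If there are no equations, take the identity.) Its columns are
vector fields $Z_1, \dots, Z_n$ of degree $O(nD)$ that span the tangent
space at every point of $Y$. For $0 \le j \le s$, let $A_j$ be the
matrix whose columns are all the vectors $Z_{i_1} \cdots Z_{i_l}f$ with
$0 \le l \le j$. Its entries have degree $O(snD)$. Let $E_j(x)$ be the
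column space of $A_j(x)$. Then
\[
\R f(x) = E_0(x) \subseteq E_1(x) \subseteq \dots \subseteq E_s(x).
\]
In local coordinates on $Y$, the columns of $A_j$ are combinations of
the partial derivatives of $f$ of order at most $j$. Hence
$\dim E_j(x) \le (j+1)^\ell$.

\emph{Their projections.} Let $r_j$ be the largest rank of $A_j$ on
$Y_0$, and put $G_j = A_jA_j^\top$. Let $e_i(G_j)$ be the $i$th
elementary symmetric function of the eigenvalues of this $M \times M$
matrix. It is a polynomial of degree $i$ in the entries, and $e_0 = 1$.
Put $B = \prod_{j=0}^s e_{r_j}(G_j)$. No factor vanishes identically on
$Y_0$, so by analyticity $Y_1 = Y_0 \cap \{B \ne 0\}$ is dense in
$Y_0$. On $Y_1$, the matrix $A_j$ has rank $r_j$, and the orthogonal
projection onto $E_j$ is
\begin{equation}
\label{eq:projection}
\Pi_j = -\frac{1}{e_{r_j}(G_j)} \sum_{i=1}^{r_j} e_{r_j-i}(G_j)\,(-G_j)^i .
\end{equation}
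Indeed, the right side equals
$\mathrm{Id} - \prod_\lambda (\mathrm{Id} - G_j/\lambda)$, where
$\lambda$ runs over the nonzero eigenvalues of $G_j$ with multiplicity.

Use the extra variable $z = 1/B$. For some $D_1 = (2nDMs)^{O(1)}$, the
set $Y_1$ is a union of components of an $(n+1,D_1)$-manifold $Y'$, and
on $Y_1$ the entries of $\Pi_0, \dots, \Pi_s$ are given by
$(n+1,D_1)$-functions. List these functions as $g_1, \dots, g_T$, where
$T = (s+1)M^2$. On $Y_1$ they take values in $[-1,1]$.

\emph{A differential inequality.} Set $E_{s+1} = \R^M$ and
$\Pi_{s+1} = \mathrm{Id}$. Let a dot denote differentiation along a
tangent vector of $Y_1$. By~\eqref{eq:projection}, $\Pi_j$ is $A_j$
times a smooth matrix. The columns of $\dot A_j$ lie in $E_{j+1}$,
because the $Z_i$ span the tangent space. So the columns of $\dot\Pi_j$
lie in $E_{j+1}$. As $\dot\Pi_j$ is symmetric, it follows that
\[
\dot\Pi_j = \Pi_{j+1}\,\dot\Pi_j\,\Pi_{j+1} \qquad (0 \le j \le s).
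\]
For a fixed unit vector $v \in \R^M$, put
$\omega_j = v^\top\Pi_jv = |\Pi_jv|^2$. Then $\omega_{s+1} = 1$ and
$\dot\omega_j = (\Pi_{j+1}v)^\top\dot\Pi_j(\Pi_{j+1}v)$. The operator
norm of a matrix is at most the sum of the absolute values of its
entries, so
\begin{equation}
\label{eq:inequality}
|d\omega_j| \le \omega_{j+1}\sum_{i=1}^T |dg_i| \qquad (0 \le j \le s).
\end{equation}

\emph{Subdivision.} Put $D_2 = 2TD_1+1$ and
$\rho = 1/(4T\kappa(n+2,D_2))$. Choose a translate of the grid $\rho\Z$
such that no $g_i$ is constantly equal to a grid point on any component
of $Y_1$. Let $B'$ be the product of the functions $g_i - \theta$ over
all $i$ and all grid points $\theta \in [-2,2]$. By analyticity,
$Y_1 \cap \{B' \ne 0\}$ is dense in $Y_1$. The degree of $B'$ is
$O(TD_1/\rho) = (2^nDMs)^{O(n)}$. By Lemma~\ref{lem:mean}(a), the set
$Y_1 \cap \{B' \ne 0\}$ has $(2^nDMs)^{O(n^2)}$ components.

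Let $U$ be one of them. Each $g_i(U)$ lies in an interval
$(\theta_i, \theta_i+\rho)$ between consecutive grid points. Put
\[
B'' = \prod_{i=1}^T (g_i - \theta_i)(g_i - \theta_i - \rho).
\]
On the component of $Y' \cap \{B'' \ne 0\}$ that contains $U$, every
$g_i$ stays in its interval, so $B'$ has no zero there. That component
is therefore $U$ itself. Thus $U$ is a component of an
$(n+2,D_2)$-manifold, and $D_2$ does not depend on $\rho$.

\emph{Conclusion.} Pick $x_0 \in U$ and let $E = E_s(x_0)$. Let $v$ be
any unit vector orthogonal to $E$. Then $\omega_j(x_0) = 0$ for all
$j \le s$. Apply Lemma~\ref{lem:mean}(b) to~\eqref{eq:inequality} with
$C = \sup_U \omega_{j+1}$. By the choice of $\rho$,
\[
\sup_U \omega_j \le \tfrac14 \sup_U \omega_{j+1} \qquad (0 \le j \le s).
\]
Hence $\omega_0 \le 4^{-s}$ on $U$, and
$|v^\top f| = \sqrt{\omega_0}\,|f| \le 2^{-s}|f|$. This holds for all
such $v$, which proves~\eqref{eq:flat} on $U$. By continuity, it holds
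on the closure of $U$ in $Y_0$. These finitely many closures cover
$Y_0$.
\end{proof}

\subsection{Integer polynomials}
\label{sec:integer}

From now on, $m, n, t, D, \tau$ and $X$ are as in
Theorem~\ref{thm:cover}. Put
\[
H = 2^\tau, \qquad d = (7m\tau)^m, \qquad \Lambda = H^{2md}.
\]
Call a polynomial in $a_1, \dots, a_m$ \emph{admissible} if it is
nonzero, has degree less than $d$ in each variable, and has integer
coefficients of absolute value at most $\Lambda$. There are finitely
many admissible polynomials. Clearing denominators shows that, for
admissible $Q$ and $a \in \Q_\tau^m$,
\begin{equation}
\label{eq:gap}
|Q(a)| < H^{-md} \quad\Longrightarrow\quad Q(a) = 0 .
\end{equation}
The next lemma is the auxiliary polynomial step of the method of
Bombieri and Pila~\cite{bombieri89}, in the pigeonhole form used by
Wilkie~\cite{wilkie15} and in~\cite{bnz24}.

\begin{lemma}
\label{lem:integer}
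Let $1 \le k \le m$ and $D' \ge md$. Let $Y$ be an $(n+3,D')$-manifold
of dimension $k-1$ whose first $m$ coordinates are $a$. Select $k$ of
the variables $a_i$. There is a set of at most $(2^nD'd^m)^{O(n^2)}$
admissible polynomials in the selected variables such that, at every
point of $Y$ with $a \in [-H,H]^m$, one of them has absolute value less
than $H^{-md}$.
\end{lemma}

\begin{proof}
Let $f$ list the $M = d^k$ monomials in the selected variables that
have degree less than $d$ in each. We have
$M \le 2^{md} \le \Lambda^{1/2}$, and
$|f| \le \sqrt M H^{md} \le \Lambda^{3/4}$ on $[-H,H]^m$. Apply
Lemma~\ref{lem:flat} with $s = 6md\tau \le d^2$, so that
$2^{-s} = \Lambda^{-3}$. It gives $(2^nD'd^m)^{O(n^2)}$ subspaces $E$,
each with
\[
\dim E \le (7md\tau)^{k-1} \le (7m\tau)^{m-1}d^{k-1} \le M/7.
\]
We construct one polynomial for each $E$. Let $\Pi$ be the orthogonal
projection onto $E$.

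The vectors in $\{0, \dots, \Lambda\}^M$ have norm at most
$\Lambda^{5/4}$. Cut $E$ into cubes of side $\Lambda^{-9/4}$, which
have diameter at most $\Lambda^{-2}$. The projections of these vectors
lie in at most $(2\Lambda^{7/2}+2)^{M/7} < \Lambda^M$ cubes, so two of
them share a cube. Subtracting the two vectors gives a nonzero
$v \in \Z^M$ with entries bounded by $\Lambda$, with
$|v| \le \Lambda^{5/4}$ and $|\Pi v| \le \Lambda^{-2}$. The polynomial
$Q = v^\top f$ is admissible. Wherever~\eqref{eq:flat} holds for $E$
and $a \in [-H,H]^m$,
\[
|Q(a)| \le |\Pi v|\,|f| + |v|\dist(f,E)
 \le \Lambda^{-5/4} + \Lambda^{-1} < \Lambda^{-1/2} = H^{-md}. \qedhere
\]
\end{proof}

\subsection{Recursion on the dimension}
\label{sec:recursion}

We descend through algebraic sets of decreasing dimension, as Pila and
Wilkie do~\cite{pila06}. We describe these sets by triangular systems,
so that their degrees do not grow during the descent.

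\begin{definition}[Stratum]
A stratum of dimension $k = m-j$ is given by a list
$(P_1,i_1), \dots, (P_j,i_j)$ with distinct indices
$i_l \in \{1, \dots, m\}$. Each $P_l$ is a partial derivative, of order
zero or more, of an admissible polynomial, and $P_l$ does not involve
$a_{i_1}, \dots, a_{i_{l-1}}$. The stratum is the set
\[
V = \Big\{ a \in \R^m : P_1(a) = \dots = P_j(a) = 0,\
  \prod_{l=1}^j \frac{\partial P_l}{\partial a_{i_l}}(a) \ne 0 \Big\}.
\]
The $k$ variables other than $a_{i_1}, \dots, a_{i_j}$ are called
\emph{free}.
\end{definition}

The matrix $(\partial P_l/\partial a_{i_{l'}})$ is triangular and
invertible on $V$, so $V$ is a manifold of dimension $k$, possibly
empty. Its defining polynomials have degree at most $m^2d$ and
coefficients of $d^{O(1)}$ bits.

Let $g_1, \dots, g_t$ now denote the functions in $\Phi$. For a sign
vector $\eta \in \{-,0,+\}^t$, let $X_\eta$ be the set of $a$ such that
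$g(a,x)$ has sign vector $\eta$ for some $x$. Then $X$ is a union of
sets $X_\eta$. At most $(2^ntD)^{O(n)}$ of them are nonempty. To see
this, pick one point of $\R^n$ for each sign vector that occurs, and
pick $\varepsilon > 0$ smaller than all nonzero values $|g_i|$ at these
points. The points lie in different components of
$\{\prod_i (g_i^2 - \varepsilon^2) \ne 0\}$, and
Lemma~\ref{lem:mean}(a) applies.

\begin{lemma}
\label{lem:boundary}
Let $V$ be a stratum of dimension $k \ge 1$, let $\eta$ be a sign
vector, and let $\Sigma \subset \R^m$ be finite. There are a continuous
function $\mu : \R^m \to \R$ and an $(n+3,D')$-manifold $Y$ of
dimension $k-1$, where $D' = O(tD+m^2d)$, such that
\begin{itemize}
\item $\mu < 0$ on $\Sigma \cap X_\eta$ and $\mu > 0$ on
  $\Sigma \setminus X_\eta$;
\item every zero of $\mu$ in $V$ is the projection of a point of $Y$.
\end{itemize}
\end{lemma}

\begin{proof}
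After negating some $g_i$, the sign vector requires $g_i = 0$ for
$i \in I_0$ and $g_i > 0$ for $i \in I_+$. Let $w = (x,z,z')$, with two
new scalar variables, and put
\[
G(a,w) = \sum_{i \in I_0} g_i^2
  + \Big( z\prod_{i \in I_+} g_i - 1 \Big)^2 + (|w|^2 - R^2)^2 .
\]
Let $G^+$ be the same expression with $\max\{g_i,0\}$ in place of $g_i$
in the product. A zero of $G^+$ has $a \in X_\eta$. Choose $R$ so large
that, conversely, every $a \in \Sigma \cap X_\eta$ extends to a zero of
$G^+$. The variable $z'$ serves to make $|w| = R$. For a vector
$\lambda$ and a number $\gamma$, put
\[
\mu(a) = \min_w \big( G^+(a,w) - \lambda^\top w \big) - \gamma .
\]
Since $G^+ \ge (|w|^2-R^2)^2$, the minimum is attained, with minimizers
bounded locally uniformly in $(a,\lambda)$. So $\mu$ is jointly
continuous in $(a,\lambda,\gamma)$.

Let $\Omega$ be the set of $(\lambda,\gamma)$ for which $\mu$ has the
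required signs on $\Sigma$ and
\begin{equation}
\label{eq:small}
\min_w \big( (|w|^2-R^2)^2 - \lambda^\top w \big) - \gamma > -1 .
\end{equation}
This set is open and contains $(0,\gamma)$ for small $\gamma > 0$. By
Sard's theorem, it contains a regular value $(\lambda,\gamma)$ of the
map
\[
\Theta : V \times \R^{n-m+2} \to \R^{n-m+3}, \qquad
\Theta(a,w) = (\nabla_wG,\ G - w^\top\nabla_wG).
\]
Fix this value and let $Y = \Theta^{-1}(\lambda,\gamma)$. With one more
variable for the inequation in the definition of $V$, this is an
$(n+3,D')$-manifold of dimension $k-1$.

Suppose that $a \in V$ and $\mu(a) = 0$, and let $w$ be a minimizer.
By~\eqref{eq:small}, the middle term of $G^+(a,w)$ is less than $1$.
Hence $g_i(a,x) > 0$ for all $i \in I_+$, and $G^+ = G$ near $(a,w)$.
It follows that $\nabla_wG = \lambda$ and
$G - \lambda^\top w = \gamma$, so $(a,w) \in Y$.
\end{proof}

The numbers $R$, $\lambda$ and $\gamma$ depend on $\Sigma$, and we have
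no bounds on them. This is harmless for the size of the formulas,
because Fact~\ref{fact:khovanskii} does not depend on coefficients. The
next lemma removes $\Sigma$ altogether.

\begin{lemma}
\label{lem:step}
There is a bound $K = (ntD\tau)^{O(n^4)}$ with the following property.
For every stratum $V$, there is a set $\cQ$ of at most $K$ admissible
polynomials in its free variables such that each connected component of
\[
V_\cQ = \{ a \in V \cap [-H,H]^m : |Q(a)| \ge H^{-md}
  \text{ for all } Q \in \cQ \}
\]
is contained in $X$ or disjoint from $X$. If $V$ has dimension zero,
one can take $\cQ = \emptyset$.
\end{lemma}

\begin{proof}
In dimension zero, the components are points. Otherwise, first fix a
finite set $\Sigma \subset \R^m$. For each $\eta$ with
$X_\eta \ne \emptyset$, take $\mu_\eta$ and $Y_\eta$ from
Lemma~\ref{lem:boundary}. Apply Lemma~\ref{lem:integer} to $Y_\eta$ and
the free variables of $V$. Let $\cQ$ collect all the resulting
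polynomials. Since $d^m = (7m\tau)^{m^2}$, their number is at most some
$K = (ntD\tau)^{O(n^4)}$ that does not depend on $\Sigma$ or $V$.

No $\mu_\eta$ has a zero on $V_\cQ$. So two points of $\Sigma$ in the
same component of $V_\cQ$ belong to the same sets $X_\eta$. In
particular, both lie in $X$ or neither does.

There are only finitely many sets of at most $K$ admissible polynomials
in the free variables. Suppose that each of them fails the conclusion
of the lemma. For each such set $\cQ$, choose a point in $X$ and a
point outside $X$ that lie in one component of $V_\cQ$. Let $\Sigma$
consist of all the chosen points. The set $\cQ$ constructed above for
this $\Sigma$ gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
We build a tree of strata. The root is $\R^m$, given by the empty list.
At a node $V$, choose $\cQ$ by Lemma~\ref{lem:step}, with
$\cQ = \emptyset$ in dimension zero. The children of $V$ are obtained
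by appending a pair $(P,i)$, where $P$ is a nonzero partial derivative,
of order zero or more, of a member of $\cQ$, and $a_i$ is a free
variable. The tree has depth at most $m$, and each node has at most
$Kd^mm$ children. So it has $(ntD\tau)^{O(n^5)}$ nodes.

Our cover consists of the components of the sets $V_\cQ$ at all nodes.
Each is contained in $X$ or disjoint from $X$. A set $V_\cQ$ is defined
by $O(K+m)$ integer polynomials of degree at most $m^2d$ with
coefficients of $d^{O(1)}$ bits. By Fact~\ref{fact:components}, its
components have descriptions of total length
\[
(K+m)^{O(m)}(m^2d)^{O(m^4)} = (ntD\tau)^{O(n^5)}.
\]
Summing over the nodes gives a bound of the same form.

It remains to show that every $a \in \Q_\tau^m$ is covered. The point
$a$ lies in the root. Suppose that it lies in a node $V$ but not in
$V_\cQ$. By~\eqref{eq:gap}, $Q(a) = 0$ for some $Q \in \cQ$. Since $Q$
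is not the zero polynomial, some partial derivative of $Q$ is nonzero
at $a$. Take one of least order. That order is positive, so we can
write the derivative as $\partial P/\partial a_i$, where $P$ is a
derivative of $Q$ of smaller order and $a_i$ is free. Then $P(a) = 0$,
so $a$ lies in the child given by $(P,i)$. The dimension drops at each
such step, and in dimension zero $V_\cQ = V \cap [-H,H]^m$. Hence $a$
lies in some $V_\cQ$.
\end{proof}

\section{Comparison with Other Point-Counting Techniques}
\label{sec:comparison}

The sets in Theorem~\ref{thm:cover} respect $X$ at all of their real
points, so the theorem also bounds the number of rational points. Let
$X^{\mathrm{trans}}$ be what remains of $X$ after removing all of its
connected semialgebraic subsets of positive dimension.

\begin{corollary}
\label{cor:wilkie}
Under the hypotheses of Theorem~\ref{thm:cover},
\[
\#\big(X^{\mathrm{trans}} \cap \Q_\tau^m\big) \le (ntD\tau)^{O(n^5)}.
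\]
\end{corollary}

\begin{proof}
A member of the cover that contains a point of $X^{\mathrm{trans}}$ is
a connected semialgebraic subset of $X$. It must therefore consist of
that point alone.
\end{proof}

Since $\tau$ is the logarithm of the height, this is the bound
conjectured by Wilkie~\cite{pila06}. Binyamini, Novikov and
Zak~\cite{bnz24} proved it with a polynomial that depends in an
unspecified way on the format, a measure that includes the number of
variables and the order of the chain. Binyamini, Carmon and
Novikov~\cite{bcn26} have since proved Wilkie's conjecture for further
structures. Those results apply to algebraic points and to larger
classes of definable sets, which we do not treat. For rational points
and existential Pfaffian formulas, Corollary~\ref{cor:wilkie} makes the
exponent polynomial in $n$. Two features of the proof allow this. Every
system to which we apply Fact~\ref{fact:khovanskii} has $O(n)$
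variables, and the same degree $d$ serves at every level of the
recursion.

Using non-uniformity to avoid an unknown separation bound also has a
precedent. Balaji and Datta~\cite{balaji24} did so for sums of square
roots of integers written in unary.

\section{Conclusion and Future Work}
\label{sec:conclusion}

This paper showed that, for parameters of bounded bit length, exact
reachability of sigmoid and tanh DNNs of any depth is captured by
quantifier-free formulas of real arithmetic. Their length is polynomial
in the bit length, with an exponent polynomial in the size of the
template. For interval inputs and output constraints of bounded degree,
there are circuits whose size has an exponent polynomial in the number
of hidden neurons.

The main question left open is uniformity. Corollary~\ref{cor:compute}
finds the formulas by exhaustive search, assuming Schanuel's
conjecture, and gives no time bound. Such a bound seems to require
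quantitative transcendence estimates. A second question concerns the
exponents, which are far too large for practical use. For linear output
constraints and arbitrary rational parameters, we prove the exponent
$O(N^{10})$, while Proposition~\ref{prop:lower} conditionally excludes
only $o(N)$.

\end{document}
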